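# A Universal Exploitation Count for Epoch-Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Epoch-Greedy decides how long to exploit by consulting a data-dependent error bound that the user must supply. We ask whether one bound can replace all the others. We answer with Holdout-Greedy, for which we prove four things:

1. It needs neither the horizon $T$ nor any complexity bound for the hypothesis class.
2. Suppose some distribution-free supervised bound, possibly designed for the true distribution, certifies error $O(n^{-\gamma})$ from $n$ samples, where $\gamma\le1$. Then its regret is $\tilde O(T^{1-\gamma/2})$ for binary rewards and $\tilde O(T^{2/(2+\gamma)})$ for real rewards, whatever the class.
3. Both exponents are optimal for every $\gamma$.
4. If such a bound certifies a rate $\gamma>1$, the problem has a reward gap and the regret is $O(\ln T)$.

## 1 Introduction

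In epoch $n$, the Epoch-Greedy algorithm of Langford and Zhang (2007) pulls one random arm. It then computes the empirically best hypothesis (ERM) on its $n$ exploration samples and follows it for $s$ steps. The *exploitation count* $s$ may depend on the samples, provided that the expected regret of those steps is at most one. Thus $1/s$ is a data-dependent bound on the error of ERM. Counts of order $n^\gamma$ give regret of order $T^{1/(1+\gamma)}$.

Langford and Zhang design one count for finite classes and another for problems with a gap. Other situations call for other counts, and the right choice depends on the unknown distribution. Is there a single count that is nearly as good as every other, on every class and every distribution?

For counts derived from supervised bounds we determine the answer up to logarithmic factors. The table shows the regret with a tailored count and the best regret that one rule can guarantee.

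| Tailored count | Its regret | One rule, binary rewards | One rule, real rewards |
|---|---|---|---|
| $n^\gamma$, $\gamma\le 1$ | $T^{1/(1+\gamma)}$ | $T^{1-\gamma/2}$ | $T^{2/(2+\gamma)}$ |
| $\sqrt n$ | $T^{2/3}$ | $T^{3/4}$ | $T^{4/5}$ |
| $n$ | $T^{1/2}$ | $T^{1/2}$ | $T^{2/3}$ |

The main step is a converse to the usual use of uniform convergence. With binary rewards, if *any* procedure certifies error $\epsilon\ge1/n$ from $n$ samples, then the near-optimal hypotheses cannot overfit $\tilde O(n^2\epsilon)$ samples by more than $\tilde O(\epsilon)$. This statement applies equally to agnostic classification.

**Prior Work.** Three lines of work are closest.

1. Local Rademacher complexities give general data-dependent bounds (Bartlett et al., 2005; Koltchinskii, 2006). Data-dependent bounds cannot always track the true error (Bartlett et al., 2010; Gastpar et al., 2024). We therefore compare with the best *sound bound* for each distribution. Our statistic is the holdout optimality gap of Mak et al. (1999). Its universality is what is new.

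2. Dughmi and Pour (2026) introduced the idea of competing with the best certifiable guarantee. For realizable classification, with certificates computed from unlabeled data, they show that squaring the sample size is sufficient and necessary. Our real-reward bound is an agnostic counterpart, proved by a similar birthday argument. Our binary-reward bound replaces $n^2$ by $n^2\epsilon$ and needs a different proof.

3. Algorithms that do not separate exploration from exploitation achieve $\tilde O(\sqrt T)$ regret or better, given a bound on the size or entropy of the class (Agarwal et al., 2014; Marinov, 2027; and, under an error-bound condition, Girard et al., 2026). We assume no such bound.

**What we do.** The rest of the paper has three parts.

1. Section 2 defines the counts we compete with.
2. Section 3 gives Holdout-Greedy and its analysis.
3. Section 4 treats finite classes and proves the lower bounds.

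## 2 Exploitation counts

A bandit problem is a distribution over contexts $x$ and rewards $r_1,\dots,r_k\in[0,1]$, where $k\ge2$. A class $\mathcal H$ of at least two hypotheses maps contexts to arms. We ignore measurability questions, which do not arise for countable $\mathcal H$. Regret is measured in expectation against $T\sup_h R(h)$, where $R(h)=\mathbf E\,r_{h(x)}$.

An exploration sample is $Z=(x,a,r)$, with $a$ uniform and $r=r_a$. We write $P$ for the true problem and for its law of $Z$. For any law $Q$ of $Z$, let $Qf=\mathbf E_Qf(Z)$ and

$$f_h(Z)=r\,I(h(x)=a),\qquad g_Q(h)=\sup_{h'\in\mathcal H}Qf_{h'}-Qf_h .$$

Then $R(h)=kPf_h$, so one step with $h$ has regret $kg_P(h)$. Put $\mathcal H_\epsilon=\{h:g_P(h)\le\epsilon\}$. ERM maximizes the sample mean of $f_h$, with any fixed tie-breaking.

**Definition 2.1 (Valid rules)** *A rule maps samples $Z_1^n$ to a hypothesis $\hat h\in\mathcal H$ and an integer count $s\ge0$. It is valid if*

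$$k\,\mathbf E_Q[s\,g_Q(\hat h)]\le1$$

*for all $n$ and all $Q$ arising from bandit problems. It is strongly valid if this holds for all laws $Q$ of $Z$. When we name only a count, $\hat h$ is ERM.*

The left side is Langford and Zhang's per-epoch exploitation cost. Strong validity is what a distribution-free supervised bound provides when it is applied to their imputed rewards $kf_h$.

We say that $P$ has *sparse clicks* if its rewards are binary and $\sum_a\mathbf E[r_a|x]\le1$ for all $x$. Multiclass prediction with bandit feedback is an example. A count is *eligible* for $P$ if it is strongly valid, or if it is valid and $P$ has sparse clicks. Section 4.3 shows that some such restriction is necessary. An eligible count may be designed with full knowledge of $P$.

**Definition 2.2 (Rate)** *A count has rate $\gamma>0$ on $P$ up to time $T$, with constant $A\ge1$, if $\Pr[s(Z_1^n)<\lfloor n^\gamma/A\rfloor]\le0.01$ for all $n\le T$.*

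**Definition 2.3 (Certifier)** *An $(n,\epsilon)$-certifier for $P$ is a randomized procedure that reads $n$ samples and either abstains or answers with some $\hat h\in\mathcal H$. Under $P$ it answers with probability at least $0.989$. Under every law $Q$, it gives an answer with $g_Q(\hat h)>\epsilon$ with probability at most $0.001$.*

**Lemma 2.1** *Suppose an eligible count satisfies $\Pr[s(Z_1^n)<1000/\epsilon]\le0.01$ under $P$. Then ERM on $n$ samples lies in $\mathcal H_\epsilon$ with probability at least $0.989$, and $P$ has a $(1000kn,\epsilon)$-certifier.*

**Proof** Answer with ERM when $s\ge1000/\epsilon$. Markov's inequality gives the first claim, and also the second when the count is strongly valid.

Otherwise $P$ has sparse clicks. Let $c(x)=\sum_a\mathbf E_P[r_a|x]$, and process each sample $(x,a,r)$ as follows. With probability $r$, keep $x$ with the reward vector that is one at $a$ and zero elsewhere. Failing that, keep $x$ with the zero vector with probability $(1-c(x))/(k-c(x))$. Draw a fresh uniform arm for each kept example. Run the preceding procedure on the first $n$ resulting samples, and abstain if there are fewer.

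Under $P$, each sample is kept with probability $1/k$, and the resulting samples have law $P$. By Markov's inequality, $1000kn$ inputs suffice with probability $0.999$. Under any $Q$ with keeping probability $p>0$, the kept examples form a bandit problem with expected rewards $Qf_h/p$. Regret in that problem is at least $g_Q$, so validity applies. ∎

We also use an inequality of Feige (2006). If $X_i\ge0$ are independent with means at most one, then $\Pr[\sum_iX_i<\sum_i\mathbf EX_i+1]\ge1/13$. Take $X_i=1-w(Z_i)$, where $w\le1$ and $Qw\ge0$. The empirical law $Q_N$ of $N$ samples then satisfies

$$\Pr[Q_Nw>Qw-1/N]\ge1/13.\tag{1}$$

## 3 Exploration with the Holdout-Greedy algorithm

For a block $B$ of $N$ samples with empirical law $P_B$, define the holdout gap

$$G(h,B)=\max_{h'\ne h}P_B(f_{h'}-f_h)+1/N .$$

By (1), a fresh block reveals the suboptimality of $h$ with constant probability, however large the class is. Repeating this over blocks gives the rule in Figure 1.

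> **Holdout-Greedy.** For epochs $n=1,2,\dots$:
>
> 1. Pull a uniform arm and record $Z_n$.
> 2. For each power of two $N\le n/2$, cut $Z_1^n$ into $J=\lfloor n/(2N)\rfloor$ training blocks and $J$ test blocks of size $N$. The ERM of each training block is a candidate.
> 3. For each candidate $h$, let $\hat G$ be the $\lceil J/26\rceil$-th largest value of $G(h,B)$ over the test blocks of its size. With $1/0=\infty$, give it the count
> $$s=\left\lfloor\frac1{3k}\min\left\{\frac1{\max(\hat G,0)},\ \frac{e^{J/104}}n\right\}\right\rfloor .$$
> 4. Follow the candidate with the largest count, if there is one, for that many steps.

Figure 1: Choosing the exploitation count by holdout

Computing $G$ may require a runner-up hypothesis. This matters only for the $O(\ln T)$ bounds. The other results also hold if the maximum includes $h'=h$, in which case ERM calls suffice.

**Definition 3.1 (Reliable block size)** *Let $N$ be a power of two and $\epsilon\ge0$. The pair $(N,\epsilon)$ is reliable if, with probability at least $1/2$, ERM on $N$ samples returns an $h$ with $\Pr_B[G(h,B)>\epsilon]\le1/52$, where $B$ is a fresh block of size $N$.*

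**Proposition 3.1** *The rule of Figure 1 is strongly valid. If $(N,\epsilon)$ is reliable, its regret is $O(N\ln(kT)+kT\epsilon)$, with an absolute constant.*

**Proof** Fix $Q$ and condition on a candidate $h$ with $g_Q(h)>0$. Some $h'$ has $Q(f_{h'}-f_h)\ge g_Q(h)/2$. By (1) and a Chernoff bound, $\hat G<g_Q(h)/2$ has probability at most $e^{-J/104}$. On that event $ks\,g_Q(h)\le e^{J/104}/(3n)$, and off it $ks\,g_Q(h)\le2/3$. There are at most $n$ candidates, so the selected one has expected cost at most $2/3+1/3$.

For the regret, put $J_0=\lceil312\ln(3kT)\rceil$ and consider an epoch $n\in[2NJ_0,T]$. Except with probability $2^{-J_0}+e^{-J_0/156}\le T^{-2}$, some candidate of block size $N$ has $\hat G\le\epsilon$. The epoch then lasts at least $\min\{1/(3k\epsilon),T\}$ steps. So, except with probability $1/T$, the horizon is reached within $L=2NJ_0+\lceil3kT\epsilon\rceil+1$ epochs. Each epoch has expected regret at most two, and the total is at most $2L+1$. ∎

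In the rest of this section, $C$ denotes sufficiently large constants that depend only on $k$.

**Theorem 3.1** *Let $0<\epsilon\le1$ and $\lambda=3+\ln n$, and let $N$ be a power of two. Suppose an eligible count satisfies $\Pr[s(Z_1^\ell)<1000/\epsilon]\le0.01$ for $\ell=n$ and for $\ell=N$.*

*(a) If $n\epsilon\ge1$ and $N\ge Cn^2$, then $(N,5\epsilon)$ is reliable.*

*(b) If $n\epsilon\ge1$, the rewards are binary, and $N\ge C\lambda^9n^2\epsilon$, then $(N,C\lambda\epsilon)$ is reliable.*

*(c) If $n\epsilon\le1/C$ and $N\ge Cn^2$, then $\mathcal H_\epsilon$ contains exactly one hypothesis and $(N,0)$ is reliable.*

**Corollary 3.1** *Suppose an eligible count has rate $\gamma\le1$ on $P$ up to time $T$. Then Holdout-Greedy has regret $\tilde O(T^{2/(2+\gamma)})$, and $\tilde O(T^{1-\gamma/2})$ if the rewards are binary. The constants depend only on $A$, $\gamma$ and $k$.*

*If an eligible count has rate $\gamma>1$ for all time, then the best hypothesis is separated from all others by a positive gap, and the regret is $O(\ln T)$.*

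To derive the corollary, take $n=\Theta(\epsilon^{-1/\gamma})$. Use $\epsilon=T^{-\gamma/(2+\gamma)}$ in (a), $\epsilon=T^{-\gamma/2}$ in (b), and a small constant $\epsilon$ in (c). Then apply Proposition 3.1, whose bound is trivial if $N>T$. The last claim shows that the gap assumed by Langford and Zhang is necessary for an eligible count to have a superlinear rate.

The proof uses four lemmas. **In all four, $P$ has an $(n,\epsilon)$-certifier and $1/n\le\epsilon\le1$.** Write $v(h,h')=\mathrm{Var}_P(f_h-f_{h'})$ and $V=100n\epsilon^2$, and let TV denote total variation distance.

**Lemma 3.1** *For $h,h'\in\mathcal H_\epsilon$ we have $v(h,h')\le V$.*

**Proof** Suppose $v=v(h,h')>V$. Let $u$ be $f_h-f_{h'}$ minus its mean, and let $t=5\epsilon/v\le1/20$. The laws $Q_\pm=(1\pm tu)P$ average to $P$, and

$$Q_+f_h+Q_-f_{h'}=Pf_h+Pf_{h'}+tv\ge2\sup_{h''}Pf_{h''}+3\epsilon .$$

So every hypothesis has $g_{Q_+}+g_{Q_-}\ge3\epsilon$, and every answer is wrong for one of the two laws. Pinsker's inequality gives $\mathrm{TV}(Q_\pm^n,P^n)\le\sqrt{nt^2v/2}<0.36$. The certifier therefore answers under $P$ with probability at most $2(0.361)$, a contradiction. ∎

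The next lemma says that a random law which looks like $P$ cannot hide a better hypothesis.

**Lemma 3.2** *Let $f$ be a convex combination of finitely many $f_h$ with $h\in\mathcal H_\epsilon$. For $\delta\le1/4$, let $n_\delta=\lceil Cn\ln(1/\delta)\rceil$. Every random law $Q$ satisfies*

$$\Pr\left[\sup_hQf_h\ge Qf+4\epsilon\right]\le\mathrm{TV}\big(\mathbf E[Q^{n_\delta}],P^{n_\delta}\big)+2\delta .$$

**Proof** Consider the following test. Run the certifier, and reject unless it answers with some $\hat h\in\mathcal H_\epsilon$. Then reject if $w=f_{\hat h}-f$ has mean above $2\epsilon$ on $10^5n$ fresh samples.

Under $P$, we have $Pw\le\epsilon$ and, by Lemma 3.1, $\mathrm{Var}_Pw\le V$. Chebyshev's inequality bounds the total rejection probability by $0.013$.

Now fix $Q$ with $\sup_hQf_h\ge Qf+4\epsilon$. Any answer with $g_Q(\hat h)\le\epsilon$ has $Qw\ge3\epsilon$. By (1), the test rejects with probability at least $0.999/13>0.07$.

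Repeat the test $O(\ln(1/\delta))$ times, and reject if more than 4% of the runs do. Both error probabilities are now at most $\delta$. Comparing the rejection probabilities under $\mathbf E[Q^{n_\delta}]$ and $P^{n_\delta}$ proves the claim. ∎

We next bound packing numbers by the second-moment method for testing (Ingster & Suslina, 2003; Addario-Berry et al., 2010). The prior is an exponential tilt chosen to remove correlations, in the spirit of Eldan (2020).

**Lemma 3.3** *Let $40\epsilon\le\rho\le V$. Let $\mathcal G\subseteq\mathcal H_\epsilon$ be finite, with $v(h,h')>\rho$ for distinct members. Suppose some $h_0$ has $v(h,h_0)\le2\rho$ for all $h\in\mathcal G$. Then $\ln|\mathcal G|\le C(V/\rho)^2$.*

**Proof** We may assume $D=\ln|\mathcal G|\ge2$. Let $u_h\in L^2(P)$ be $f_h-f_{h_0}$ minus its mean, and let $\beta=D/(16\rho)$. Choose $\theta$ in the span of the $u_h$ to maximize

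$$\ln\sum_{h\in\mathcal G}e^{\langle\theta,u_h\rangle}-\frac{\|\theta\|^2}{4\beta}.$$

Let $\pi(h)\propto e^{\langle\theta,u_h\rangle}$ and $\xi_h=u_h-\mathbf E_\pi u_h$. Stationarity gives $\theta=2\beta\,\mathbf E_\pi u_h$. Comparing the objective at $\theta$ and at $\theta+w$ gives, for every $w$ in the span,

$$\mathbf E_\pi e^{\langle w,\xi_h\rangle}\le e^{\|w\|^2/(4\beta)}.\tag{2}$$

Also $|\langle\theta,u_h\rangle|\le4\beta\rho=D/4$, so $\pi(h)\le e^{-D/2}\le1/e$. By separation, at most one $h$ has $\|\xi_h\|^2\le\rho/4$.

Draw $h\sim\pi$ and let $Q=(1+t\xi_h)P$, where $t=20\epsilon/\rho$. This is a probability law because $t\le1/2$ and $|\xi_h|\le2$. Put $f=\mathbf E_\pi f_h$. With probability at least $1-1/e$,

$$Q(f_h-f)=P(f_h-f)+t\|\xi_h\|^2\ge4\epsilon .$$

Lemma 3.2 with $\delta=0.05$ shows that $\mathbf E[Q^{n_\delta}]$ has TV distance above $1/2$ from $P^{n_\delta}$. Its $\chi^2$ divergence therefore exceeds one. For independent $h,h'\sim\pi$, inequality (2) and $\|\xi_{h'}\|^2\le8\rho$ give

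$$2\le1+\chi^2=\mathbf E\big(1+t^2\langle\xi_h,\xi_{h'}\rangle\big)^{n_\delta}\le\exp\big(32n_\delta^2t^4\rho^2/D\big).$$

Hence $D\le C(n\epsilon^2/\rho)^2$. ∎

Packing numbers say nothing about hypotheses that differ only on sets of tiny probability, and these can still overfit. Talagrand (1987) describes this obstruction qualitatively. We control it with the conditioning argument used in correlation rounding and finite de Finetti theorems (Raghavendra & Tan, 2012; Berta et al., 2024).

**Lemma 3.4** *Fix $h_0\in\mathcal H_\epsilon$. Let $E$ be the set of tuples $(z_1,\dots,z_M)$ for which some $h$ with $P|f_h-f_{h_0}|\le81\epsilon$ satisfies $f_h(z_i)-f_{h_0}(z_i)=1$ for all $i$. If $M\ge C\lambda^{10}(n\epsilon)^2$, then $P^M(E)\le\alpha^M$, where $\alpha=8000\lambda\epsilon$.*

**Proof** Suppose not. Then $\alpha<1$, and $\lambda_0=\ln(1/\alpha)\le\lambda-3$. Set

$$\eta=\alpha/22,\qquad\delta=1/(12\lambda),\qquad t=\lceil\eta n_\delta/\delta\rceil=O(\lambda^3n\epsilon).$$

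The constant in the statement is chosen so that $M\ge144\lambda^4t^2$.

*Conditioning.* Draw $(Y_1,\dots,Y_M)$ from $P^M$ conditioned on $E$. This sequence is exchangeable. Let $\nu_j$ be the law of $Y_{j+1}$ given $Y_1^j$, and let $\kappa_j=\mathbf E\,\mathrm{KL}(\nu_j\|P)$. By exchangeability and convexity, $\kappa_j$ is nondecreasing. The chain rule gives $\sum_{j<M}\kappa_j\le M\lambda_0$. Thus, for $j\le M/\lambda$,

$$\kappa_j\le M\lambda_0/(M-j)\le\lambda_0+1 .$$

Among the multiples of $t$ there is therefore a $j$ with $j+t\le M/\lambda$ and $\kappa_{j+t}-\kappa_j\le2\lambda^2t/M$. Fix it and write $\nu=\nu_j$. By the chain rule again,

$$\mathbf E\,\mathrm{KL}\big(\mathrm{Law}(Y_{j+1}^{j+t}\mid Y_1^j)\,\big\|\,\nu^t\big)=\sum_{i=0}^{t-1}(\kappa_{j+i}-\kappa_j)\le2\lambda^2t^2/M\le2\delta^2.\tag{3}$$

*The random law.* Let $\Gamma=\{z:d\nu/dP\le e^3/\alpha\}$, and let $U$ be the empirical law of $Y_{j+1}^M$. Let $K$ be the Markov kernel that keeps a point of $\Gamma$ and replaces any other point by a fresh draw from $P$. Then $\nu K\le(e^3/\alpha+1)P\le P/\eta$. Hence

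$$Q=(P-\eta\,\nu K)+\eta\,UK$$

is a probability law.

*It looks like $P$.* To sample from $Q$, with probability $\eta$ draw from $U$ and apply $K$, and otherwise draw from the normalized first term. Replacing $U$ by $\nu$ in this procedure gives exactly $P$.

Among $n_\delta$ samples, more than $t$ use $U$ with probability at most $\delta$. The first $t$ draws from $U$ repeat an index with probability at most $t^2/(M-j)\le\delta$. Draws with distinct indices have the law of $Y_{j+1}^{j+t}$ given $Y_1^j$. By (3) and Pinsker's inequality, this law is on average within $\delta$ of $\nu^t$. Altogether,

$$\mathrm{TV}\big(\mathbf E[Q^{n_\delta}],P^{n_\delta}\big)\le3\delta .$$

*It hides a better hypothesis.* The positive part of $\ln(d\nu/dP)(Y_{j+1})$ has mean at most $\kappa_j+1\le\lambda_0+2$. By Markov's inequality,

$$\mathbf E\,U(\Gamma)=\Pr[Y_{j+1}\in\Gamma]\ge1/(\lambda_0+3)\ge1/\lambda .$$

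So $U(\Gamma)\ge1/(2\lambda)$ with probability at least $1/(2\lambda)=6\delta$. Let $h$ witness $Y_1^M\in E$, and put $w=f_h-f_{h_0}$. Since $0\le P-\eta\,\nu K\le P$, on that event

$$Qw\ge\eta U(\Gamma)-2P|w|\ge\frac{\alpha}{44\lambda}-162\epsilon\ge4\epsilon .$$

Lemma 3.2 with $f=f_{h_0}$ now gives $6\delta\le5\delta$, a contradiction. ∎

**Proof** (of Theorem 3.1) Lemma 2.1 gives a certifier. We rename its sample size $n$, which changes only the constants. The same lemma shows that ERM on $N$ samples lies in $\mathcal H_\epsilon$ with probability at least $0.989$. For (a) and (b) it therefore suffices to fix $\hat h\in\mathcal H_\epsilon$ and bound $G(\hat h,B)$ with probability at least $51/52$.

(a) Apply Lemma 3.2 with $f=f_{\hat h}$, $Q=P_B$ and $\delta=0.005$. Draws from $P_B$ with distinct indices are independent draws from $P$. So the TV term is at most $n_\delta^2/N\le0.005$. With probability at least $0.985$, we get $G(\hat h,B)\le4\epsilon+1/N\le5\epsilon$.

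(b) Let $\rho_i=2^{-i}V$, and choose $I$ with $40\epsilon\le\rho_I<80\epsilon$. Start from $\mathcal G_0=\{\hat h\}$. For each $h_0\in\mathcal G_{i-1}$, take a maximal $\rho_i$-separated subset of $\{h\in\mathcal H_\epsilon:v(h,h_0)\le\rho_{i-1}\}$, and call $h_0$ the parent of its members. Let $\mathcal G_i$ be the union of these subsets.

By Lemma 3.1 and induction, every $h\in\mathcal H_\epsilon$ has $v(h,h_0)\le\rho_i$ for some $h_0\in\mathcal G_i$. By Lemma 3.3, $\ln|\mathcal G_i|\le C4^i$. Also $4^I\le7(n\epsilon)^2$. Applying Bernstein's inequality to the differences between members and their parents gives

$$\mathbf E\max_{h_0\in\mathcal G_I}\big|(P_B-P)(f_{h_0}-f_{\hat h})\big|\le C\sum_{i\le I}\left(\sqrt{\frac{\rho_i4^i}N}+\frac{4^i}N\right)\le C\epsilon ,$$

because the sums are geometric and $N\ge n^2\epsilon$. Thus, with probability $0.999$, every $h_0\in\mathcal G_I$ has $P_B(f_{h_0}-f_{\hat h})\le C\epsilon$.

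Each $h\in\mathcal H_\epsilon$ has a neighbor $h_0\in\mathcal G_I$ with $v(h,h_0)\le80\epsilon$. Since the rewards are binary,

$$P|f_h-f_{h_0}|=P(f_h-f_{h_0})^2\le81\epsilon .$$

Take $M=\lceil e^2\alpha N\rceil$, which is large enough for Lemma 3.4. The probability that some such pair has $f_h-f_{h_0}=1$ on $M$ points of $B$ is at most

$$|\mathcal G_I|\binom NM\alpha^M\le|\mathcal G_I|\,e^{-M}\le0.001 .$$

Hence $\sup_{h\in\mathcal H_\epsilon}P_B(f_h-f_{\hat h})\le C\lambda\epsilon$ with probability $0.998$. With probability $0.989$ the ERM of $B$ lies in $\mathcal H_\epsilon$, and then this supremum equals the supremum over $\mathcal H$. So $G(\hat h,B)\le C\lambda\epsilon$ with probability at least $0.987$.

(c) Let $\tau=1/(1000n)$, so that $\epsilon\le\tau/4$. Suppose $h,h'\in\mathcal H_\epsilon$ differ at some $x$. Form two laws by mixing $P$, with weight $\tau$, with a point mass at $(x,h(x),1)$ or at $(x,h'(x),1)$. Every hypothesis misses one of these two points, and it has $g\ge\tau-\epsilon>\epsilon$ under the corresponding law. On $n$ samples, both laws are within $0.001$ of $P$. The certifier would then answer under $P$ with probability at most $0.004$. Hence $\mathcal H_\epsilon=\{h^*\}$ for a single $h^*$.

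Call $B$ bad if $G(h^*,B)>0$. For a bad block, take a witness $h\ne h^*$ and a context $x$ where the two differ. Let $Q$ mix $P_B$, with weight $\tau$, with a point mass at $(x,h(x),1)$. Then $g_Q(h^*)\ge\tau-1/N>\epsilon$. For other blocks let $Q=P_B$.

Now $\mathrm{TV}(\mathbf E[Q^n],P^n)\le n\tau+n^2/N\le0.002$. The certifier answers $h^*$ with probability at least $0.988$ under $P$, and at most $0.001$ under the law built from a bad block. So $\Pr[B\text{ is bad}]\le0.015<1/52$, and $(N,0)$ is reliable. ∎

## 4 Examples

### 4.1 Finite hypothesis space of unknown size

The exponents of Corollary 3.1 are worst cases over all classes. They are not incurred when uniform convergence already holds at the usual rate.

Let $|\mathcal H|=m$ and $N\ge k\ln m$. Bernstein's inequality gives $\max_h|P_Bf_h-Pf_h|\le\theta=O(\sqrt{\ln m/(kN)})$ with probability $0.99$. So $(N,4\theta+1/N)$ is reliable, and Proposition 3.1 gives regret

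$$O\big(T^{2/3}(k\ln m\,\ln(kT))^{1/3}\big).$$

If the best hypothesis leads by $\Delta$, then $(N,0)$ is reliable for some $N=O(k\ln m/\Delta^2)$. The regret is then $O(k\ln m\,\ln(kT)/\Delta^2)$. Thus one rule recovers both bounds of Langford and Zhang, up to logarithmic factors in $kT$, without knowing $m$.

### 4.2 Both exponents are optimal

**Theorem 4.1** *Fix $\gamma\in(0,1]$ and let $T$ be large. There are a finite class with two arms and a family of problems with sparse clicks such that:*

1. *Each problem has a strongly valid count of rate $\gamma$ up to time $T$, with an absolute constant $A$. With this count, Epoch-Greedy has regret $O(T^{1/(1+\gamma)})$.*
2. *Every valid rule has regret $\Omega(T^{1-\gamma/2})$ on some problem in the family.*

*With real rewards in place of sparse clicks, the same holds with $\Omega(T^{2/(2+\gamma)})$.*

**Proof** We use parameters with $wb=\epsilon$:

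- For binary rewards, $\epsilon=(3/T)^{\gamma/2}$, $w=\epsilon$ and $b=1$.
- For real rewards, $\epsilon=T^{-\gamma/(2+\gamma)}$, $w=1/4$ and $b=4\epsilon$.

Let $d=\lfloor\epsilon^{2-2/\gamma}/b^2\rfloor$ and $L=\lfloor d/(4w)\rfloor$. Then $1\le d\le T$ and $9L/\epsilon\le T$, and $L$ has the order of the claimed lower bound. Fix a prime $q\ge200T^3$.

The contexts are the plane $\mathbb F_q^2$ and one more point $x_0$. The hypothesis $h_\varnothing$ always pulls arm 1. For each polynomial $p$ of degree below $d$, the hypothesis $h_p$ pulls arm 2 exactly on the graph of $p$.

For a polynomial $\phi$, the problem $P_\phi$ shows $x_0$, with rewards $(1,0)$, with probability $1-w$. Otherwise it shows a uniform point of the graph of $\phi$, with rewards $(0,b)$. Our family consists of the $P_\phi$ with $\phi$ *monic of degree $d$*.

*The tailored count.* Say that $n$ samples pass if all of the following hold:

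- all lie in the support of $P_\phi$;
- at most $200wn$ have their context in the plane;
- no sample with its context in the plane is repeated.

Set $s=\lfloor n^\gamma/A\rfloor$ if they pass and $s=0$ otherwise. For $n\le T$, they pass under $P_\phi$ with probability at least $0.99$.

Fix any law $Q$, and let $\pi_1$ be its mass outside the support of $P_\phi$. On that support, each $f_h-f_{h_\varnothing}$ equals $b$ on at most $d$ points and zero elsewhere. Let $\pi_2$ be the mass of those points for a $Q$-optimal $h$. Then every hypothesis has $g_Q\le\pi_1+b\pi_2$.

For $X\sim\mathrm{Bin}(n,\pi)$ and $\psi\ge0$, the identity $(n+1)\binom nj=(j+1)\binom{n+1}{j+1}$ gives

$$(n+1)\,\pi\,\mathbf E\psi(X)\le\max_j\,(j+1)\psi(j).$$

Apply this to $\pi_1$ with $\psi(j)=I(j=0)$. Apply it to $\pi_2$ with $\psi(j)=I(j\le200wn)$, and again with $\psi(j)=e^{-j(j-1)/(2d)}$. The last function bounds the probability that $j$ independent draws from $d$ points are distinct. We obtain

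$$(\pi_1+b\pi_2)\Pr\nolimits_Q[\text{pass}]=O\left(\frac1n+\min\left\{\epsilon,\frac{\epsilon^{1-1/\gamma}}n\right\}\right)=O(n^{-\gamma}),$$

using $\min\{y,z\}\le y^{1-\gamma}z^\gamma$. So the count is strongly valid for an absolute constant $A$.

Under $P_\phi$, epoch $n\le T$ fails to pass with probability at most $e^{-wn}+T^2/q$. The expected number of such epochs is at most $1+1/w=O(T^{1/(1+\gamma)})$. Only $O(T^{1/(1+\gamma)})$ passing epochs fit in the horizon, and exploitation costs at most $Td/q\le1$ in total. This proves the first claim.

*The lower bound.* Fix a valid rule. Compare a uniform monic $\phi$ of degree $d$ with a uniform $\phi$ of degree below $d$. Let $F_\ell$ be the event that fewer than $d$ of the first $\ell$ samples have their context in the plane. Under either prior, the values of $\phi$ at fewer than $d$ points are independent and uniform. So the two laws of $Z_1^\ell$ agree on $F_\ell$.

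Under the second prior, every hypothesis other than $h_\phi$ has regret at least $\epsilon(1-d/q)$ per step. On $F_\ell$, the posterior of $\phi$ is uniform on at least $q$ polynomials. The rule's hypothesis thus has posterior expected regret at least $\epsilon/2$ per step. Validity gives $\mathbf E[s(Z_1^\ell)I(F_\ell)]\le2/\epsilon$, and the same bound holds under the first prior.

By Markov's inequality, $\Pr[F_L]\ge3/4$. A second application shows that, with probability at least $1/2$, the first $L$ epochs take at most $L+8L/\epsilon\le T$ steps. Each exploration step has expected regret at least $(1-w-wb)/2\ge1/4$, and exploitation has nonnegative regret. The average regret over the family is therefore at least $L/8$. ∎

### 4.3 Validity alone is not enough

Let the context be $x_0$, with rewards $(1,0)$, with probability $1/2$. Otherwise let it be uniform on $\{1,\dots,M\}$, with $r_1=r_2=\phi(x)\in\{0,1\}$. Let $\mathcal H$ contain all maps with $h(x_0)=1$.

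Set $s=n$ if every sample with $x\ne x_0$ has $r=\phi(x)$, and $s=0$ otherwise. In a bandit problem where one sample fails this check with probability $\pi$, all hypotheses have expected rewards within $2\pi$ of each other. Since $2\pi ne^{-n\pi}<1$, the count is valid. It gives regret $O(\sqrt T)$ on the problem above.

Now draw $\phi$ uniformly and take $M\ge100T^2$. Until a context other than $x_0$ repeats, the samples have the same law as under the rewards $(\phi(x),1-\phi(x))$. There, any learned hypothesis has posterior expected regret at least $1/5$ per step. Every valid rule therefore has $\mathbf E[s\,I(\text{no repeat})]\le5$ in each epoch. As in Theorem 4.1, it explores $\Omega(T)$ times and has regret $\Omega(T)$ for some $\phi$. So Corollary 3.1 cannot be extended to all valid counts on all problems.

## 5 Conclusion

A holdout estimate can stand in for every data-dependent supervised bound in Epoch-Greedy. With binary rewards it preserves regret $\sqrt T$ up to logarithmic factors and turns $T^{2/3}$ into $T^{3/4}$, and no valid rule guarantees a better exponent.

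Our constants and powers of logarithms are not optimized. Our lower bounds concern rules that, like Epoch-Greedy, learn only from exploration samples. The construction in Section 4.2 fails if the contexts seen during exploitation may be used. How far those contexts reduce the price of a universal count remains open.
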